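# Second-Order Coverage of Calibrated Prediction Bands under Smooth Noise

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Pitkin (2014) calibrates a prediction band by widening a strip around a possibly misspecified regression fit until it holds a fraction $1-\alpha$ of the sample. His main theorem gives asymptotically correct coverage when the number $p$ of predictors is fixed. We bound the marginal coverage error at every sample size $n$, from both sides.

If the response has a bounded conditional density and a finite residual variance, the error of his band is $O(p/n)$ for every covariate distribution. This order is attained in the Gaussian linear model.

Under a one-sided curvature bound on the conditional log-density and a fourth moment, dividing each residual by one minus its leverage reduces the error to $O(\log^2 n/n)$, plus a multiple of the probability of a leverage near one. The constants do not depend on $p$.

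If high-leverage points are screened out at a randomized cutoff, coverage at the remaining points has error $O(\log^2 n/n)$ for every covariate distribution, provided $p/n$ is bounded away from one from below.

## 2 Introduction

The textbook prediction interval owes its exact coverage to a linear mean and to normal errors of constant variance. Observational data seldom oblige. Pitkin (2014, Chapter 4) therefore treats the fitted hyperplane as an approximation and asks only for coverage that is marginal over the random predictors. His band is
$$x'\hat\beta\pm\hat K,$$
where $\hat K$ is the $1-\alpha$ quantile of the absolute residuals. His Theorem 4.3.1 states that $\hat K$ converges to its population counterpart, so that coverage tends to $1-\alpha$.

This leaves open the size of the error, and what to do when $p$ is comparable to $n$. Uniform convergence over strips bounds the error by a multiple of $\sqrt{p/n}$. But that argument controls coverage given the sample, which itself fluctuates on the scale $n^{-1/2}$. Marginal coverage can be much more accurate.

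Earlier work follows three lines. The first calibrates on leave-one-out residuals, as proposed by Butler and Rothman (1980). The result is now called the jackknife interval. Steinberger and Leeb (2023) prove its asymptotic validity for stable algorithms, including least squares with $p$ proportional to $n$, and Amann, Leeb and Steinberger (2023) weaken the conditions. Their finite-sample bounds also pass through coverage given the sample, so they do not go below order $n^{-1/2}$. Barber et al. (2021) bound the marginal coverage from below under stability, after widening the interval.

The second line seeks guarantees for every distribution. Conformal prediction achieves this (Vovk et al., 2005; Lei et al., 2018), either by splitting the sample or by giving up the form $x'\hat\beta\pm\hat K$. Carè, Garatti and Campi (2017) keep that form. They enlarge the least squares residuals by suitable margins and obtain a distribution-free lower bound on marginal coverage. Their bound is one-sided and needs no density. Ours are two-sided and need one.

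The third line concerns quantile regression. Bai et al. (2021) find undercoverage proportional to $p/n$ with Gaussian covariates, and Gibbs, Cherian and Candès (2025) correct it by leave-one-out methods.

We sharpen the coverage conclusion of Pitkin's theorem, at the price of smoothness of $Y$ given $X$. The jackknife interval is not our proposal. To our knowledge, what is new is the two-sided $p/n$ bound for the in-sample band and the nearly $1/n$ accuracy of the jackknife band. Neither requires a linear mean, constant variance, or Gaussian or continuous covariates.

Section 3 states the results, Section 4 summarizes the procedures, and Section 5 compares them. Section 6 concludes. Proofs are in the appendix.

## 3 Marginal coverage of parallel bands

### 3.1 Precise statement

We fit on $n$ observations and predict one more. Put $N=n+1$, and let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\le N$, be iid. An intercept, if present, is one of the $p$ coordinates. Let $f(y\mid x)$ be the conditional density of $Y$.

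Let $\hat\beta$ be the minimum-norm minimizer of
$$\sum_{i\le n}(Y_i-X_i'\beta)^2+\beta'\Omega\beta,$$
where $\Omega\succeq0$ is nonrandom. Ordinary least squares is $\Omega=0$. Write $r_i$ and $h_i$ for the residuals and leverages of this fit. Write $h_{\rm new}$ for the leverage of $X_N$ in the design formed by all $N$ covariate vectors.

Unless stated otherwise, $k=\lceil(1-\alpha)N\rceil\le n$ with $\alpha\in(0,1)$. Define
$$\hat K_{\rm in}=k\text{th smallest of }|r_i|,\qquad \hat K_{\rm loo}=k\text{th smallest of }\frac{|r_i|}{1-h_i}.$$
The ratio is read as $\infty$ when $h_i=1$. Throughout, the $\ell$th smallest entry of a list is $0$ if $\ell\le0$, and $\infty$ if $\ell$ exceeds the length of the list. Our target is
$$\operatorname{cov}(\hat K)=P\big(|Y_N-X_N'\hat\beta|\le\hat K\big).$$
Note that $0\le k/N-(1-\alpha)<1/N$.

### 3.2 Bands calibrated in-sample

**Theorem 1.** Suppose $f(y\mid x)\le L$, and $E(Y-X'b)^2+b'\Omega b/N\le\sigma^2$ for some $b$. Then, for every distribution of $X$ and every rank $1\le k\le n$,
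$$\Big|\operatorname{cov}(\hat K_{\rm in})-\frac kN\Big|\le\frac pN\Big(36+176\,L\sigma\sqrt{\frac N{N-k}}\Big).$$

Thus, for fixed $\alpha$ and bounded $L\sigma$, Pitkin's band has coverage error $O(p/n)$. The design may be discrete, heavy-tailed or singular. Section 5 shows that the order cannot be improved.

### 3.3 Bands corrected for leverage

The remaining theorems use two conditions.

**(S)** For each $x$, $f(\cdot\mid x)$ is positive and $y\mapsto\log f(y\mid x)+y^2/(2\tau^2)$ is convex.

**(M)** For some $b$, $E(Y-X'b)^4\le\sigma^4$ and $b'\Omega b\le N\sigma^2$.

Condition (S) limits how sharply the density can peak. It holds for $Y=\mu(X)+s(X)\epsilon$ when $\mu$ is arbitrary, $s$ is bounded away from zero, and $\epsilon$ is an independent normal, logistic or Student variable. It is preserved under mixing, because mixtures of log-convex functions are log-convex. In particular, it holds for any response that contains an independent additive $N(0,\tau^2)$ component.

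Our main result is the following.

**Theorem 2.** Assume (S) and (M). For every $\eta\in(0,1)$,
$$\big|\operatorname{cov}(\hat K_{\rm loo})-(1-\alpha)\big|\le C\Big\{\frac{\log^2N}{N}+P(h_{\rm new}>1-\eta)\Big\},$$
where $C$ depends only on $\alpha$, $\eta$ and $\sigma/\tau$.

Dimension enters only through the chance of an extreme leverage. The first term is optimal for this band up to the logarithms, since the band does not change while $\alpha$ crosses an interval of length $1/N$.

**Corollary 3.** Assume (S) and (M). The coverage error of $\hat K_{\rm loo}$ is at most $C\log^2N/N$ in each case below, with $C$ depending only on $\alpha$, $\sigma/\tau$, and $a$ or $\gamma$.

(a) $\Omega=\lambda I$ with $\lambda>0$, and $\|X\|^2\le a\lambda$. Here $p$ is unrestricted.

(b) $\Omega=0$, $X$ is centered nonsingular Gaussian, and $p\le\gamma N$ with $\gamma<1$.

(c) $\Omega=0$, $\Sigma=EXX'$ is invertible, $X'\Sigma^{-1}X\le an$, $E(v'X)^4\le a(v'\Sigma v)^2$ for all $v$, and $p\le c(a)n$ for a sufficiently small $c(a)>0$.

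### 3.4 Arbitrary designs

No condition on the covariate distribution is needed if we decline to predict at points of extreme leverage.

Suppose $p\le\gamma N$ with $\gamma<1$. Draw $\eta$ uniformly from $[(1-\gamma)/4,(1-\gamma)/2]$, independently of the data. Keep the same fit $\hat\beta$, and let $n_0$ be the number of observations with $h_i\le1-\eta$. Let $\hat K_{\rm scr}$ be the $\lceil(1-\alpha)(n_0+1)\rceil$th smallest of $|r_i|/(1-h_i)$ among those observations.

**Theorem 4.** Assume (S), (M) and $p\le\gamma N$. For every distribution of $X$,
$$\Big|P\big(|Y_N-X_N'\hat\beta|\le\hat K_{\rm scr}\ \big|\ h_{\rm new}\le1-\eta\big)-(1-\alpha)\Big|\le C\,\frac{\log^2N}{N},$$
where $C$ depends only on $\alpha$, $\gamma$ and $\sigma/\tau$. The conditioning event has probability at least $1-2p/\{(1+\gamma)N\}$. Both probabilities include the draw of $\eta$.

## 4 Procedures

All three bands need a single fit.

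(a) Compute $\hat\beta$, the residuals and the leverages.

(b) For the in-sample band, take the required order statistic of the $|r_i|$. For the corrected band, use $|r_i|/(1-h_i)$.

(c) For the screened band, omit from the corrected list the observations whose leverage exceeds the cutoff. Report the band only at new points that pass the same cutoff. This check uses covariates alone.

The correction changes the width little when $p/n$ is small. At most $m$ leverages exceed $p/m$, so for $p<m\le n-k$,
$$\hat K_{\rm in}\le\hat K_{\rm loo}\le|r|_{(k+m)}/(1-p/m).$$

## 5 Performance comparison

The in-sample band loses order $p/n$ even when every classical assumption holds.

**Proposition 5.** Let $X\sim N(0,I_p)$, $Y\mid X\sim N(X'\beta,1)$, $\Omega=0$ and $1\le p<n$. Then
$$\operatorname{cov}(\hat K_{\rm in})\le k/N-c_\alpha\,p/n,$$
where $c_\alpha>0$ depends only on $\alpha$.

In this model with $p\approx n/2$, the in-sample band undercovers by an amount bounded away from zero as $n$ grows. By Corollary 3(b), the corrected band is within $C\log^2N/N$ of the nominal level.

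## 6 Conclusion

With a bounded conditional density and finite residual variance, in-sample calibration costs at most order $p/n$ in marginal coverage, and this order is attained. Under (S) and (M), the leverage correction brings the error within a squared logarithm of $1/n$, provided extreme leverages are sufficiently rare or are screened out.

These statements average over the training sample. They do not promise such accuracy given the sample or given $x$. We do not know whether the logarithms can be removed, or whether Theorem 2 needs its leverage term when $p/n$ is small.

## Appendix

### A.1 Deletion formulas

As in conformal prediction and Barber et al. (2021), each of the $N$ observations takes a turn as the future one.

Let $\mathbf X$ and $\mathbf Y$ contain all $N$ observations. Put
$$H=\mathbf X(\mathbf X'\mathbf X+\Omega)^+\mathbf X',\qquad M=I-H,\qquad e=M\mathbf Y.$$
From now on, $h_j=H_{jj}$. Since $0\preceq H\preceq I$,
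$$|H_{ij}|\le\sqrt{h_ih_j},\qquad\sum_iM_{ij}^2\le M_{jj}\le1,\qquad\sum_jh_j\le p.\tag{1}$$

A superscript $(j)$ refers to the sample without observation $j$. Let $c_j=X_j'\hat\beta^{(j)}$ and $R_j=Y_j-c_j$. If $Y_j$ is replaced by $c_j$, then $\hat\beta^{(j)}$ solves the full problem, with zero residual at $j$. This gives the classical identities
$$e_j=M_{jj}R_j,\qquad r_i^{(j)}=e_i-M_{ij}R_j,\qquad 1-h_i^{(j)}=M_{ii}-M_{ij}^2/M_{jj}.\tag{2}$$
The last holds when $M_{jj}>0$, by reading off the coefficient of $Y_i$ in the second.

In the full sample and in each reduced sample, the residual sum of squares is at most
$$Z=\sum_{i\le N}(Y_i-X_i'b)^2+b'\Omega b.$$
Given $\mathbf X$ and the other responses $\mathbf Y_{-j}$, the variable $R_j$ has density $g_j(r)=f(c_j+r\mid X_j)$. By symmetry,
$$N\operatorname{cov}(\hat K)=E\,\#\{j:|R_j|\le\hat K^{(j)}\}.\tag{3}$$

### A.2 Proof of Theorem 1

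Put $\lambda_i=1+2h_i$, $s_i^-=|e_i|/\lambda_i$ and $s_i^+=\lambda_i|e_i|$. Let $K_j^\pm$ be the $k$th smallest of $s_i^\pm$ over $i\ne j$. Call $j$ *light* if $h_j\le1/36$. At most $36p$ indices are not light.

For light $j$ we have $|H_{ij}|\le\min\{1/6,(h_i+h_j)/2\}$. Hence
$$1+|H_{ij}|\le(1-h_j)\lambda_i\lambda_j,\qquad(1-|H_{ij}|)\lambda_i\lambda_j\ge1.$$
Together with (2), these give
$$s_i^+<s_j^-\ \Longrightarrow\ |r_i^{(j)}|<|R_j|\ \Longrightarrow\ s_i^-<s_j^+.$$
Observation $j$ is covered exactly when the middle inequality holds for at most $k-1$ indices $i\neq j$. So a light $j$ is covered if $s_j^+\le K_j^-$, and is not covered if $K_j^+<s_j^-$.

At least $k$ indices have $s_j^-\le K_j^-$, and at most $k$ have $s_j^+<K_j^+$. The number covered therefore lies between $k-36p-D^-$ and $k+36p+D^+$, where
$$D^\pm=\#\{j\text{ light}:s_j^-\le K_j^\pm\le s_j^+\}.$$

Fix a sign and a light $j$, and condition on $\mathbf X,\mathbf Y_{-j}$. Write $K_j^\pm=W(r)$ as a function of $r=R_j$. By (2), $W$ has Lipschitz constant at most $3\sqrt{h_j}\le1/2$, and $W(0)\le3\hat K_{\rm in}^{(j)}$.

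The event $s_j^-\le W(r)\le s_j^+$ implies $\big||r|-W(r)\big|\le3h_j|r|$. It therefore implies $|r|\le\frac{36}5\hat K_{\rm in}^{(j)}$, and so
$$\big||r|-W(r)\big|\le22h_j\hat K_{\rm in}^{(j)}.$$
On each half-line, $|r|-W(r)$ increases in $|r|$ at rate at least $1/2$. The event thus confines $r$ to a set of measure at most $176h_j\hat K_{\rm in}^{(j)}$.

Finally, $\hat K_{\rm in}^{(j)}\le\sqrt{Z/(N-k)}$ and $EZ\le N\sigma^2$. By (1),
$$ED^\pm\le176Lp\sigma\sqrt{N/(N-k)}.$$
Now apply (3). ∎

### A.3 Proof of Proposition 5

The training residual vector is spherically symmetric, with squared norm distributed as $\chi^2_{n-p}$. It therefore has the law of $\sqrt U\,G$, where $G\sim N(0,I_n)$ and $U\sim\mathrm{Beta}((n-p)/2,p/2)$ are independent.

Given the covariates, the prediction error is centered normal with variance at least one, and is independent of the residuals. Let $T=|G|_{(k)}$ and let $G_0$ be an independent standard normal. Coverage is then at most $P(|G_0|\le\sqrt U\,T)$.

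Now $P(|G_0|\le T)=k/N$. Writing $\phi$ for the normal density, the shortfall is at least
$$2E[T\phi(T)]\,E(1-\sqrt U)\ge E[T\phi(T)]\,p/n.$$
The expectation is positive for each $n$ and has a positive limit, so it is bounded below by some $c_\alpha>0$. ∎

### A.4 Three lemmas

Assume (S) and (M), and rescale so that $\tau=1$. Fix $\kappa\in(0,1)$ and put $B=7\sigma\kappa^{-3/2}$.

In A.4 and A.5, the constants $c,C$ and those implicit in $\lesssim$ depend only on $\sigma$ and $\kappa$. We take $N$ large, since bounded $N$ is absorbed into the final constants. By Chebyshev's inequality,
$$P(Z>3N\sigma^2)\le1/N.\tag{4}$$

**Lemma A.** Each conditional density $f$ has the following properties.

(a) $f(y)\le\int_{y-1}^{y+1}f\le1$.

(b) It has a mode $y_0$, and $f(y)\ge f(y_0)e^{-(y-y_0)^2/2}$.

(c) There is a function $\Lambda(y)\ge1$ that bounds both the values and the Lipschitz constant of $s\mapsto f(y+s)/f(y)$ on $[-B,B]$. It satisfies $\Lambda f\le C$ and $\int\Lambda^2f\le C$.

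*Proof.* The function $u(s)=f(y+s)e^{s^2/2}$ is log-convex, hence convex. Multiply $2u(0)\le u(s)+u(-s)$ by $e^{-s^2/2}$ and integrate over $[-1,1]$ to get (a).

By (a), the continuous function $f$ vanishes at infinity, so it has a mode $y_0$. For $y=y_0$ we have $\log u(s)\le\log u(0)+s^2/2$. Every subgradient of $\log u$ at zero therefore vanishes, which gives (b).

On $[-B,B]$, the positive convex function $u$ has its values and its Lipschitz constant bounded by $u(B+1)+u(-B-1)$. So we may take
$$\Lambda(y)=2\{u(B+1)+u(-B-1)\}/f(y).$$
Then $\Lambda f\le C$ by (a). Log-convexity gives $f(y+s)^2/f(y)\le e^{s^2}f(y+2s)$, whence $\int\Lambda^2f\le C$. ∎

Call a list of nonnegative numbers *regular* if, for every interval $I\subset[0,B+1]$, the number $\#I$ of entries in $I$ satisfies
$$\#I\le C_1(N|I|+\log N),\qquad N|I|\le C_1(\#I+\log N).$$
The constant $C_1$ is chosen in the next lemma.

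That lemma applies to the full sample or to a fixed reduced sample, each with its own $M$ and $R_i$. Call an index set $A$ *admissible* if $|A|\ge\kappa N/2$ and $M_{ii}\ge\kappa/2$ on $A$. For such a set, $\sum_AR_i^2\le4Z/\kappa^2$. Hence
$$Z\le3N\sigma^2\quad\Longrightarrow\quad\#\{i\in A:|R_i|\ge B\}<\kappa N/4.\tag{5}$$

**Lemma B.** Let $A$ be determined by the $N$ covariate vectors. For a suitable $C_1$, the probability that $A$ is admissible and $(|R_i|)_{i\in A}$ is not regular is at most $C/N$.

*Proof.* Partition $[0,\infty)$ into cells of length $\varepsilon=C_2\log N/N$, with $C_2\ge1$ large. It suffices to show that each of the $O(N)$ cells meeting $[0,B+1]$ holds between $\log N$ and $C\log N$ entries.

*Upper count.* Put $z=\lceil8e^2N\varepsilon/\kappa\rceil$. We claim that every $T\subset A$ with $|T|\ge4z/\kappa$ contains a set $S$ of size $z$ with $\det M_{SS}\ge(\kappa/4)^z$.

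Indeed, the outer products of the columns of $M^{1/2}$ sum to $M\preceq I$. So the squared distances of the columns indexed by $T$ from any subspace of dimension below $z$ sum to at least $\kappa|T|/2-z\ge\kappa|T|/4$. We can therefore choose $z$ columns in succession, each at squared distance at least $\kappa/4$ from the span of its predecessors. This proves the claim.

For such an $S$, condition on the covariates and on the responses outside $S$. The vector $(R_i)_{i\in S}$ is an affine function of $\mathbf Y_S$ with Jacobian at least $\det M_{SS}$. By Lemma A(a), its density is at most $(4/\kappa)^z$. A given cell thus holds $4z/\kappa$ or more entries with probability at most
$$\binom Nz(8\varepsilon/\kappa)^z\le e^{-z}\le N^{-3}.$$

*Lower count.* By Lemma A(b), $f(\cdot\mid X_i)$ is a mixture with a unit-variance normal component of weight $\theta_i=\sqrt{2\pi}\max_y f(y\mid X_i)$. We may therefore write
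$$\mathbf Y=\mathbf W+\Xi G.$$
Here $\Xi$ is diagonal, with conditionally independent Bernoulli$(\theta_i)$ entries, and $G$ is standard normal and independent of $(\mathbf X,\mathbf W,\Xi)$.

Put $\sigma_i^2=E[(Y_i-X_i'b)^2\mid X_i]$. Markov's inequality gives $\theta_i\ge3/(16\sigma_i)$. By (M), $\sum\sigma_i^2\le2N\sigma^2$ except with probability $1/N$. In that case, at least $\kappa N/4$ indices of $A$ have $\theta_i\ge c$.

So, outside an event of probability $C/N$, at least $cN$ indices of $A$ have $\Xi_{ii}=1$, and $\|M\mathbf W\|^2\le CN$. The second statement uses $\|M\mathbf W\|\le\sqrt Z+\|G\|$.

Condition on a value of $(\mathbf X,\mathbf W,\Xi)$ with these two properties. There is then a set $T\subset A$ of size at least $cN$ on which $\Xi_{ii}=1$ and $|(M\mathbf W)_i|\le C$. Let $v_i$ be the $i$th column of $\Xi M$. For $i\in T$,
$$R_i=\frac{(M\mathbf W)_i+v_i'G}{M_{ii}},\qquad\frac\kappa2\le\|v_i\|\le1,\qquad\sum_{i\in T}v_iv_i'\preceq I.$$
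Each such $R_i$ is normal, with bounded mean and with variance bounded above and away from zero. Hence $|R_i|$ falls in any given one of our cells with probability at least $c\varepsilon$.

We use the geometric Brascamp–Lieb inequality (Ball, 1989). If unit vectors $u_i$ and weights $\omega_i>0$ satisfy $\sum\omega_iu_iu_i'=I$, then for integrable $F_i\ge0$,
$$\int\prod_iF_i(u_i'x)^{\omega_i}dx\le\prod_i\Big(\int F_i\Big)^{\omega_i}.$$
Take $u_i=v_i/\|v_i\|$, $\omega_i=\|v_i\|^2$ and $F_i(t)=\chi_i(\|v_i\|t)\phi(t)$. Complete the decomposition of the identity with further vectors carrying $F=\phi$. For bounded $\chi_i\ge0$, this yields
$$E\prod_{i\in T}\chi_i(v_i'G)^{\|v_i\|^2}\le\prod_{i\in T}\{E\chi_i(v_i'G)\}^{\|v_i\|^2}.$$

For a cell $I$, choose $\chi_i(v_i'G)=\exp(-1\{|R_i|\in I\})$. Since $\|v_i\|\le1$, we obtain $Ee^{-\#I}\le e^{-cN\varepsilon}$. Thus $P(\#I<\log N)\le Ne^{-cN\varepsilon}\le N^{-3}$ for large $C_2$. A union bound over the cells finishes the proof. ∎

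For any list, let $q_\ell$ denote the minimum of $B$ and its $\ell$th smallest entry.

**Lemma C.**

(a) For a regular list and an integer $u\ge0$, $q_{\ell+u}-q_\ell\lesssim(u+\log N)/N$.

(b) Modify a regular list $(s_i)$ by moving entries and adding new ones. Let $u$ bound the number of new entries plus the number of entries moved by more than $|s_i-q_\ell|$. Then $q_\ell$ changes by at most $C(u+\log N)/N$.

(c) Fix the covariates, an admissible $A$, an index $i\in A$, a rank $\ell$, and all responses except $Y_i$. Consider the values of $R_i$ for which $(|R_m|)_{m\in A}$ is regular and $\big||R_i|-q_\ell\big|\le t$. They form a set of measure $\lesssim t+\log N/N$.

*Proof.* (a) The open interval $(q_\ell,q_{\ell+u})$ contains at most $u$ entries.

(b) Apart from the $u$ exceptions, an entry that was at most $q_{\ell+u}$ ends at most at $q_\ell+2(q_{\ell+u}-q_\ell)$. An entry that was at least $q_{\ell-u}$ ends at least at $q_\ell-2(q_\ell-q_{\ell-u})$. Counting entries shows that the new $q_\ell$ lies between these two numbers. The upper bound is trivial if $q_{\ell+u}=B$, and the lower bound is trivial if $\ell\le u$. Now use (a).

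(c) Take two such values of the same sign, at distance $d$, and move from the smaller in absolute value to the larger. Each $R_m$ changes by $\pm dM_{mi}/M_{mm}$. By (1), at most $u=\lceil16/\kappa^2\rceil$ entries move by more than $d/2$.

The new $q_\ell$ is therefore at most the old $q_{\ell+u}$ plus $d/2$. By (a), $d\le2t+d/2+C\log N/N$. This bounds the diameter of the set on each half-line. ∎

### A.5 The central estimate

Write $S_i^{(j)}=|r_i^{(j)}|/(1-h_i^{(j)})$ for the corrected residuals of the sample without $j$.

**Proposition D.** Let the index set $A$, the integers $\ell$ and $m_j\ge0$, and the event $D$ be determined by $\mathbf X$. Suppose that on $D$,
$$M_{ii}\ge\kappa\ \text{ for } i\in A,\qquad1\le\ell\le|A|-\kappa N.$$
For $j\in A$, let $T_j$ be a function of $(\mathbf X,\mathbf Y_{-j})$. Suppose it lies between the $(\ell-m_j)$th and $(\ell+m_j)$th smallest of $S_i^{(j)}$, $i\in A\setminus\{j\}$. Then
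$$\Big|E\Big[1_D\big(\#\{j\in A:|R_j|\le T_j\}-\ell\big)\Big]\Big|\lesssim\log^2N+\frac1NE\Big[1_D\sum_{j\in A}m_j\Big].$$

*Proof.* All expectations are restricted to $D$, and all sums run over $A$. Put
$$a_{ij}=\frac{M_{ij}}{M_{ii}},\qquad\rho_{ij}=\frac{M_{ij}^2}{M_{ii}M_{jj}}.$$
By (2), $R_i-a_{ij}R_j=r_i^{(j)}/M_{ii}$ does not depend on $Y_j$. When $\rho_{ij}<1$, its absolute value is $(1-\rho_{ij})S_i^{(j)}$. Let $Q_j$ be $q_\ell$ for the list $(|R_i-a_{ij}R_j|)_{i\in A\setminus\{j\}}$.

**Step 1: replacing $T_j$ by $Q_j$.** Fix $j$ and work on the event $j\in A$. Since $\sum_i\rho_{ij}\le1/\kappa$, the set $A_j=\{i\in A:\rho_{ij}\le1/2\}$ omits at most $2/\kappa$ indices of $A$, among them $j$. It is admissible for the reduced sample. In this step, $q$ refers to the list $(S_i^{(j)})_{i\in A_j}$.

Suppose this list is regular, $Z\le3N\sigma^2$, and $m_j\le\kappa N/2$. By (5), $q_{\ell+m_j}<B$. Hence
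$$q_{\ell-m_j-\lceil2/\kappa\rceil}\le T_j\le q_{\ell+m_j}.$$
Multiplication by $1-\rho_{ij}$ moves $S_i^{(j)}$ by more than its distance from $q_\ell$ only if that distance is at most $2B\rho_{ij}$. Parts (a) and (b) of Lemma C now give
$$N|T_j-Q_j|\lesssim m_j+\log N+\#\{i\in A_j:|S_i^{(j)}-q_\ell|\le2B\rho_{ij}\}.$$

By Lemmas C(c) and A(a), the expectation of the last count on the regular event is $\lesssim\sum_i(\rho_{ij}+\log N/N)\lesssim\log N$. The cases excluded above have probability $\lesssim(1+E[m_j;j\in A])/N$, by Lemma B, (4) and Markov's inequality.

Given $(\mathbf X,\mathbf Y_{-j})$, the events $|R_j|\le T_j$ and $|R_j|\le Q_j$ differ with probability at most $\min(1,2|T_j-Q_j|)$. After summing over $j$, it remains to prove
$$\big|E[\#\{j:|R_j|\le Q_j\}-\ell]\big|\lesssim\log^2N.\tag{6}$$

**Step 2: an exact identity.** Let $K$ be $q_{\ell+1}$ for the full-sample list $(|R_i|)_{i\in A}$. When $K<B$, let $J$ be the least index with $|R_J|=K$.

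Almost surely, $|R_i|=|R_m|$ only if the linear forms $R_i$ and $R_m$ in $\mathbf Y$ agree up to sign. That forces $|M_{im}|=M_{ii}$, so by (1) a tie involves at most $\kappa^{-2}$ indices. By (4) and (5), $K=B$ has probability at most $1/N$. Therefore
$$E[\#\{j:|R_j|<K\}-\ell]=O(1).\tag{7}$$
Write $\epsilon_j=\operatorname{sign}R_j$. The same description of ties shows that, almost surely,
$$\partial K/\partial Y_j=1\{K<B\}\,\epsilon_Ja_{Jj}.$$

Condition on $(\mathbf X,\mathbf Y_{-j})$. Let $Q(r)$ be $q_\ell$ for the list $(|R_i|)_{i\in A\setminus\{j\}}$ when $R_j=r$. This function is Lipschitz, and $Q(0)=Q_j$. Also, $|r|<Q(r)$ holds exactly when $|R_j|<K$, and in that case $Q(r)=K$.

Put $\Gamma(t)=\int_0^tg_j$. The Lipschitz function $\{\Gamma(Q(r))-\Gamma(r)\}_+$ equals $\Gamma(Q_j)$ at zero and vanishes for $r\ge B$. Integrating its derivative over $r>0$ gives
$$\int_0^\infty1\{r<Q(r)\}g_j(r)\,dr-\Gamma(Q_j)=\int_0^\infty1\{r<Q(r)\}\,g_j(Q(r))\,Q'(r)\,dr.$$

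Define $\psi_j(s)=f(Y_j+s\mid X_j)/f(Y_j\mid X_j)$, and
$$w_j=\epsilon_j\,1\{|R_j|<K\}\,\psi_j\big(\epsilon_j(K-|R_j|)\big),\qquad V_l=\sum_ja_{lj}w_j.$$
Add the integral identity to its mirror image on $r<0$. Multiplying and dividing by $g_j(r)$ turns the combined right side into the conditional expectation of $w_j\,\partial K/\partial Y_j$. Summing over $j$ gives
$$E\,\#\{j:|R_j|<K\}-E\,\#\{j:|R_j|\le Q_j\}=E[\epsilon_JV_J;\,K<B].\tag{8}$$

So the total error is the mean of a single, randomly selected coordinate of $V$. A typical coordinate has order one. The remaining steps show that selection by $J$ costs at most a factor $\log^2N$.

**Step 3: removing the selection.** Let $\Lambda_j$ be the function of Lemma A(c) for $f(\cdot\mid X_j)$, evaluated at $Y_j$. Then
$$|w_j|\le\Lambda_j,\qquad E\|\Lambda\|^2\lesssim N,\qquad|V_l|\le\|V\|\le\|\Lambda\|/\kappa,\tag{9}$$
where the last bound uses $\|M\|\le1$.

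Call $\mathbf Y$ regular if its list $(|R_i|)_{i\in A}$ is regular. By (9), Lemma B and Cauchy–Schwarz, irregular $\mathbf Y$ contribute $O(1)$ to the right side of (8).

Let $\mathbf Y^{l,r}$ be $\mathbf Y$ with its $l$th entry changed so that $R_l=r$. Let $\mathcal E_l\subset[-B,B]$ be the set of $r$ for which $\mathbf Y^{l,r}$ is regular and has $K<B$ and $J=l$. By Lemma C(c), its measure is $\lesssim\log N/N$. Put
$$I_l=\int_{\mathcal E_l}|V_l(\mathbf Y^{l,r})|\,dr,$$
which does not depend on $Y_l$.

For $|r|\le B$, Lemma A(a) gives $g_l(r)\le P(|R_l|\le B+1\mid\mathbf X,\mathbf Y_{-l})$. Hence, with $A'=\{l\in A:|R_l|\le B+1\}$,
$$E[|V_J|;\,K<B,\ \mathbf Y\text{ regular}]\le E\sum_{l\in A'}I_l.\tag{10}$$

At $\mathbf Y^{l,r}$ with $r\in\mathcal E_l$, we have $w_l=0$, and the $\Lambda_j$ with $j\neq l$ are unchanged. So $\sum_lI_l\lesssim\|\Lambda\|\log N$ always. Irregular $\mathbf Y$ therefore contribute $O(\log N)$ to the right side of (10). It is enough to prove
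$$E\Big[\sum_{l\in A'}\sup_{r\in\mathcal E_l}|V_l(\mathbf Y^{l,r})|;\ \mathbf Y\text{ regular}\Big]\lesssim N\log N,\tag{11}$$
where an empty supremum is zero.

**Step 4: movement of the quantile.** Fix a regular $\mathbf Y$. Put
$$d_j=\big||R_j|-K\big|,\qquad t_{jl}=(2B+1)|M_{jl}|/\kappa.$$
For $l\in A'$ and $|r|\le B$, passing to $\mathbf Y^{l,r}$ moves $R_j$ by at most $t_{jl}$. By (1), $\sum_lt_{jl}^2\lesssim1$.

Regularity gives $\#\{j:d_j\le t\}\lesssim Nt+\log N$ for all $t\ge0$. Thus, for any nonincreasing $\varphi\ge0$,
$$\sum_j\varphi(d_j)\lesssim\varphi(0)\log N+N\int_0^1\varphi(t)\,dt.\tag{12}$$
In particular,
$$\sum_j\min(\sqrt N,1/d_j)\lesssim N\log N.\tag{13}$$

Let $U_l=\#\{j:d_j<t_{jl}\}$. By Lemma C(b), passing to $\mathbf Y^{l,r}$ moves $K$ by at most $\Delta_l=C(U_l+\log N)/N$. Counting pairs by their larger distance gives
$$U_l^2\le2\sum_{j:\,d_j<t_{jl}}\#\{i:d_i\le d_j\}.$$
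For each $j$, at most $C\min(N,d_j^{-2})$ indices $l$ have $t_{jl}>d_j$. Therefore
$$\sum_lU_l^2\lesssim\sum_j(Nd_j+\log N)\min(N,d_j^{-2})\lesssim N\sum_j\min(\sqrt N,1/d_j).$$
With (13), this yields
$$\sum_l\Delta_l^2\lesssim\log N.\tag{14}$$

**Step 5: movement of the weights.** Rewrite the weights as
$$w_j=\epsilon_j\Big[1\{|R_j|<K\}+\psi_j\big(\epsilon_j(K-|R_j|)_+\big)-1\Big].$$
For $j\ne l$, passing to $\mathbf Y^{l,r}$ leaves the function $\psi_j$ unchanged. The sign $\epsilon_j$ can change only if $|R_j|\le t_{jl}$. The indicator can change only if $d_j\le t_{jl}+\Delta_l$. Since $|a_{lj}|\le t_{jl}$, the sum in (11) is at most
$$\sum_l(|V_l|+\Lambda_l)+\sum_{j,l}t_{jl}\Big[2\Lambda_j1\{|R_j|\le t_{jl}\}+\Lambda_j(t_{jl}+\Delta_l)+1\{d_j\le2t_{jl}\}+1\{d_j\le2\Delta_l\}\Big].$$

The first sum has expectation $\lesssim N$, by (9). We bound the four parts of the second sum in order.

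1. Since $\Lambda f\le C$, we have $E[\Lambda_j1\{|R_j|\le t_{jl}\}\mid\mathbf X]\lesssim t_{jl}$. This part has expectation $\lesssim N$.

2. By Cauchy–Schwarz and (14), this part is $\lesssim\sqrt{\log N}\sum_j\Lambda_j$. Its expectation is $\lesssim N\sqrt{\log N}$.

3. For each $j$, the sum over $l$ is $\lesssim\min(\sqrt N,1/d_j)$. By (13), this part is $\lesssim N\log N$.

4. Put $\nu(t)=\#\{l:2\Delta_l\ge t\}$. By Cauchy–Schwarz, this part is $\lesssim\sum_j\sqrt{\nu(d_j)}$. Moreover, (14) gives
$$\int_0^1\sqrt{\nu(t)}\,dt\le1+\Big(\int_{N^{-1/2}}^1\frac{dt}t\Big)^{1/2}\Big(\int_0^\infty t\nu(t)\,dt\Big)^{1/2}\lesssim\log N.$$
By (12), this part is also $\lesssim N\log N$.

This proves (11). Combining it with (7), (8) and (10) gives (6). ∎

### A.6 Proofs of Theorem 2, Corollary 3 and Theorem 4

**Proof of Theorem 2.** Let $A=\{j:M_{jj}\ge\eta\}$ and $m=N-|A|$. Take
$$\ell=k,\qquad m_j=m,\qquad\kappa=\min(\eta,\alpha/4),\qquad D=\{m\le\alpha N/2\}.$$
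For large $N$, we have $\ell\le|A|-\kappa N$ on $D$. For $j\in A$, the half-width $\hat K_{\rm loo}^{(j)}$ lies between the $(k-m)$th and $k$th smallest of $S_i^{(j)}$, $i\in A\setminus\{j\}$. So Proposition D applies with $T_j=\hat K_{\rm loo}^{(j)}$.

Indices outside $A$ contribute at most $Em$ to (3). The complement of $D$ contributes an error of at most $NP(D^c)\le2Em/\alpha$. Hence
$$|N\operatorname{cov}(\hat K_{\rm loo})-k|\le C(\log^2N+Em).$$
Finally, $Em=NP(h_{\rm new}>1-\eta)$. ∎

**Proof of Corollary 3.** Whenever the inverse exists,
$$\frac{h_{\rm new}}{1-h_{\rm new}}=X_N'\Big(\sum_{i\le n}X_iX_i'+\Omega\Big)^{-1}X_N.$$

(a) The right side is at most $a$. Take $\eta=1/(1+a)$.

(b) Here $h_{\rm new}\sim\mathrm{Beta}(p/2,(N-p)/2)$, with mean at most $\gamma$ and variance at most $1/(2N)$. Take $\eta=(1-\gamma)/2$ and use Chebyshev's inequality.

(c) Under the stated fourth-moment condition, Oliveira (2016, Theorem 1.1) shows that $\sum_{i\le n}X_iX_i'\succeq n\Sigma/2$ with probability at least $1-\delta$, provided $n\ge C_0a\{p+\log(2/\delta)\}$ for a universal $C_0$. Take $\delta=1/N$ and $\eta=1/(1+2a)$. ∎

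**Proof of Theorem 4.** Condition on $\eta$, and put $A=\{j:M_{jj}\ge\eta\}$. Since
$$(1-\gamma)N\le\operatorname{tr}M\le|A|+\eta N,$$
we have $|A|\ge(1-\gamma)N/2$. Take $\ell=\lceil(1-\alpha)|A|\rceil$ and $\kappa=\alpha(1-\gamma)/4$. For large $N$, the conditions on $A$ and $\ell$ in Proposition D hold surely.

Let $j\in A$. By (2), the observations retained for calibration in the sample without $j$ are those of $A\setminus\{j\}$, except for
$$m_j=\#\{i\ne j:M_{ii}-M_{ij}^2/M_{jj}<\eta\le M_{ii}\}$$
of them. The rank used is $\lceil(1-\alpha)(|A|-m_j)\rceil$, which lies in $[\ell-m_j,\ell]$. So $T_j=\hat K_{\rm scr}^{(j)}$ satisfies the remaining hypothesis of Proposition D.

Now average over $\eta$. If $M_{jj}=0$, then $j\notin A$. Otherwise, by (1),
$$E[m_j1\{j\in A\}\mid\mathbf X]\le\frac4{1-\gamma}\sum_i\frac{M_{ij}^2}{M_{jj}}\le\frac4{1-\gamma}.$$
Consequently,
$$E\,\#\{j\in A:|R_j|\le T_j\}=(1-\alpha)E|A|+O(\log^2N).$$
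By symmetry, the left side divided by $E|A|$ is the conditional coverage in the theorem. Since $E|A|\ge(1-\gamma)N/2$, the bound follows.

The last assertion is Markov's inequality, since $Eh_{\rm new}\le p/N$ and $1-\eta\ge(1+\gamma)/2$. ∎
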